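# Routers Can Learn Before Experts: Sample-Optimal Two-Expert Routing during Warm-Up at Large Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parameterisation ($\mu$P), a wide Top-$K$ Mixture-of-Experts (MoE) starts from a partition of the inputs chosen by noise. We ask whether SGD turns it into the correct partition, and how much data this takes. We study a teacher MoE on the sphere whose experts are random degree-$j$ harmonics with $D$ coefficients each. The student is one $\mu$P block with an activation of Hermite rank $j$. Its linear router reads $p$ coordinates, where $p$ is at most a small power of $D$. All layers are trained together by minibatch SGD, during a warm-up with polynomially small learning rates, at any sufficiently large width.

For two experts with sigmoid Top-1 routing, we prove that $O(\log D)$ steps and $\sqrt{pD}\,\mathrm{polylog}(D)$ samples route all but a vanishing fraction of inputs correctly. No algorithm beats random routing with $o(\sqrt{pD})$ samples, and none beats the zero predictor with $o(D)$ samples. The router is thus learned at the optimal sample size, up to logarithms, while the experts are still unlearnable. For softmax Top-$K$ routing with $K\ge2$ and at least as many experts as the teacher, two steps and $p\sqrt D\,\mathrm{polylog}(D)=o(D)$ samples give non-vanishing alignment with every routing direction of the teacher.

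## 1. Introduction

An MoE must learn both which expert should receive an input and what that expert should compute (Jacobs et al., 1991; Shazeer et al., 2017). Each task appears to depend on the other. An expert specialises only if it receives a coherent subset of the data, and the router sees the labels only through the experts.

Dhir et al. (2026) studied this interaction at infinite width with a fixed number of experts. They showed that routers saturate under the Standard Parameterisation, and that bias-free soft routers remain symmetric under $\mu$P (Yang and Hu, 2021). Top-$K$ routing under $\mu$P escapes the symmetry, because it acts on vanishing fluctuations of the logits. Their criterion for specialisation is only that the logits differ between experts, and a partition chosen by noise is unrelated to the task. Whether training finds a meaningful partition was left open.

The closest learning guarantees reach such a partition through the experts. The experts first acquire a non-trivial correlation with their targets, and the router follows (Makkuva et al., 2020; Chen et al., 2022; Kawata et al., 2025; Liao and Kyrillidis, 2025). In language models, however, much of the routing is settled early in training (Xue et al., 2024; Muennighoff et al., 2024).

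We prove that the router can come first. In a teacher–student model, it finds the true partition from a dataset too small for any algorithm to learn any expert. Vanishing logits make this possible: Top-$K$ amplifies a vanishing signal just as it amplifies vanishing noise.

Our results concern spherical inputs, random harmonic teacher experts of dimension $D$, a matching student activation, a router of dimension $p\ll D$, and a warm-up with small learning rates (Section 2). In this setting:

- We derive a closed recursion for the router, for any fixed number of experts and for sigmoid or softmax gates. It holds at batch sizes far below $D$.
- For two experts with sigmoid Top-1 routing, we show that SGD from random initialisation recovers the partition with $\sqrt{pD}$ samples, up to logarithms. We prove a matching lower bound for all algorithms, and a lower bound of order $D$ for prediction.
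- For softmax Top-$K$ routing with $K\ge2$ and at least as many experts as the teacher, we prove weak recovery of the whole routing subspace with $o(D)$ samples.

## 2. Setup

The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $\Pi$ be the projection onto the first $p$ coordinates, whose range we identify with $\mathbb R^p$, and write $\bar x=\Pi x$. Inner products of functions are taken in $L^2$ of the input distribution.

**Definition 1 (Student)** *The student has width $n$ and $m$ experts:*

$$\mathbf h^1=\mathbf W^1x,\qquad \mathbf h^2=\mathbf W^2\mathbf W^1\bar x,\qquad f=\mathbf W^4\sum_{k=1}^m \mathrm G_k(\mathbf h^2,s)\,\phi(\mathbf W^{3,k}\mathbf h^1)\in\mathbb R .$$

*Here $s_k=\mathbf 1\{k\in\mathrm{TopK}(\mathbf h^2)\}$, with $K<m$ and ties broken by index. The gate is either the sigmoid $\mathrm G_k(z,s)=s_k/(1+e^{-z_k})$ or the softmax $\mathrm G_k(z,s)=s_ke^{z_k}/\sum_l s_le^{z_l}$. The activation $\phi$ has bounded first and second derivatives, and its first non-zero Hermite coefficient has degree $j\ge1$. We call $j$ its Hermite rank.*

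For $p=d$ this is the block of Dhir et al. (2026), with an activation in the experts and no router bias. The identity, $\tanh$ and centred GELU have rank 1. The function $\cos u-e^{-1/2}$ has rank 2, and $\sin u-e^{-1/2}u$ has rank 3.

We use their $\mu$P-MoE scaling, with fan-in initialisation of the first layer. The weights are independent centred Gaussians.

| Layer | $\mathbf W^1$ | $\mathbf W^2$ | $\mathbf W^{3,k}$ | $\mathbf W^4$ |
|---|---|---|---|---|
| Initial variance | $1/d$ | $1/n^2$ | $1/n$ | $1/n^2$ |
| Learning rate at step $t$ | $n\eta_t$ | $\eta_t/n$ | $\eta_t$ | $\eta_t/n$ |

Each SGD step updates all layers using the mean of $\frac12(f-y)^2$ over $B$ fresh samples. The mask $s$ is held constant in the backward pass. There is no auxiliary loss.

Let $\mathcal H_i$ be the space of spherical harmonics of degree $i$. Let $Y_1,\dots,Y_D$ be an orthonormal basis of $\mathcal H_j$, so that $D\asymp d^j$.

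**Definition 2 (Teacher)** *Fix $m_*\ge2$ and affinely independent vectors $\omega_1,\dots,\omega_{m_*}\in\mathbb R^{m_*-1}$. Let $V\in\mathbb R^{p\times(m_*-1)}$ have orthonormal columns. The teacher is*

$$c(x)=\arg\max_c\ \omega_c\cdot V^\top\bar x,\qquad f_c^*=D^{-1/2}\sum_{i=1}^D g_{ic}Y_i,\qquad f^*(x)=f^*_{c(x)}(x).$$

*The vectors $(g_{ic})_{c\le m_*}$ are independent $\mathcal N(0,\Gamma)$. The matrix $\Gamma$ has unit diagonal and is positive definite on vectors whose entries sum to zero. The label is $y=f^*(x)+\mathcal N(0,\sigma^2)$, with $\sigma>0$.*

The choice $\Gamma=I$ gives independent experts, and the experts may also share a large common component. For $j=1$ they are linear. The input distribution carries no information about $V$. We write $1_c$ for the indicator of $\{c(x)=c\}$.

We let $d,p\to\infty$ with $\phi,m,K,\omega,\Gamma,\sigma$ fixed, and assume

$$p\le d^{1/3}\ \ (j=1),\qquad p\le d^{1/2}\ \ (j=2),\qquad p\le d\ \ (j\ge3).\tag{1}$$

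Hence $p^3=O(D)$, and $p^4=O(D)$ when $j$ is even.

**Setting 3 (Warm-up)** *Let $\tau_t=\sum_{s<t}\eta_s$. Fix $a>0$, and let $C_0$ be a sufficiently large constant depending on $a$ and the fixed quantities above. We train for $T\ge2$ steps, with*

$$BT\le d^a,\qquad \eta_0\le\eta_t\le2\tau_t\ \ (t\ge1),\qquad \tau_T\le d^{-C_0},\qquad n\ge\eta_0^{-5}.$$

Constant, linear and doubling schedules are all allowed. The results are uniform in $n$, so they cover both polynomial widths and the case where $n\to\infty$ first.

## 3. Routing during Warm-Up

For $R\in\mathbb R^{m\times p}$, let $s^R(x)$ be the Top-$K$ mask of $R\bar x$. Let $J^R(x)$ be the Jacobian of the gate at zero logits with this mask. It equals $\frac14\mathrm{diag}(s)$ for the sigmoid and $\frac1K(\mathrm{diag}(s)-ss^\top/K)$ for the softmax. Define a matrix $\Phi(R,R')$ with rows

$$\Phi_k(R,R')=\sum_{l,c,c'}\Gamma_{cc'}\ \mathbb E\big[\bar x\,J^R_{kl}\,1_c\big]\ \mathbb E\big[s_l^{R'}1_{c'}\big].\tag{2}$$

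**Proposition 4 (Routing recursion)** *Assume (1), Setting 3 and $B\ge\sqrt{pD}\log^{C_0}d$. Put $\varepsilon=\log^{-5}d$. There is a deterministic $\lambda>0$ such that $R_t=\lambda^{-1}\mathbf W_t^2\mathbf W_t^1\Pi$ has the following properties, with probability tending to one.*

*(i) For all $1\le t<T$,*

$$R_{t+1}=R_t+\eta_t\sum_{s<t}\eta_s\,\Phi(R_t,R_s)+\eta_t\tau_tE_t,\qquad \|E_t\|\le\varepsilon,\quad\|E_tV\|\le\varepsilon/\sqrt p.\tag{3}$$

*If $B\ge p\sqrt D\log^{C_0}d$, then also $\|E_t\|\le\varepsilon/\sqrt p$.*

*(ii) $\|R_1\|\le\eta_0^2/d$. Up to a common positive factor, $R_0$ and $R_1$ both equal $Z+O(1/d)$, where $Z$ has independent standard Gaussian entries.*

The proof is in Appendices B and C. The expert functions do not appear in (2). The router moves as if each input came labelled with its teacher cell. For example, with a sigmoid gate and $\Gamma=I$, row $k$ moves towards its current inputs in cell $c$, in proportion to how much of that cell expert $k$ has seen.

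The threshold $\sqrt{pD}$ has a short explanation. After one batch, an expert is a noisy estimate of the labels routed to it, with noise $\sqrt{D/B}$ times as large as the signal. It is useless as a predictor when $B\ll D$. The router gradient, however, correlates this estimate with the labels of an independent batch. That divides the noise by $\sqrt B$ in each of $p$ coordinates, and leaves a relative error of $\sqrt{pD}/B$.

## 4. Two-Expert MoEs

### 4.1. Top-1 routing recovers the partition

**Theorem 5 (Router recovery)** *Let $m=m_*=2$ and $K=1$, with the sigmoid gate. Assume (1), Setting 3 and $B\ge\sqrt{pD}\log^{C_0}d$. There is a constant $C_1$, depending only on $\Gamma$, such that the following holds with probability tending to one. For one of the two labellings of the experts,*

$$\mathbb P_x\big(\text{the expert selected at step }t\text{ is not }c(x)\big)\le\frac1{\log d}$$

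*at every step $t\le T$ with $\tau_t\ge d^{C_1}\eta_0$.*

*In particular, the schedule $\eta_t=2^t\eta_0$, with $\eta_0$ a sufficiently small inverse power of $d$, recovers the partition at polynomial width in $O(\log d)$ steps, from $O(\sqrt{pD}\log^{C_0+1}d)$ samples.*

The proof is in Appendix D. Fluctuations at initialisation give the router an overlap of order $p^{-1/2}$ with the teacher. Since $\Phi$ is invariant under positive rescaling of its arguments, the relevant time variable in (3) is $\log\tau_t$. A small overlap doubles whenever $\tau_t$ grows by a constant factor, however small $\tau_t$ is.

### 4.2. The sample size is optimal and too small for the experts

For $w\in\mathbb R^p$, write $\chi_w(x)=\mathrm{sign}(w\cdot\bar x)$. When $m_*=2$, the matrix $V$ is a unit vector $w_*$ and the partition is given by $\chi_{w_*}$.

**Theorem 6 (Lower bounds)** *Consider any algorithm that receives $N$ independent samples from the teacher of Definition 2.*

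*(i) Let $m_*=2$, with $w_*$ uniform on the unit sphere of $\mathbb R^p$. If the algorithm outputs a $\{\pm1\}$-valued function $\hat\chi$, then*

$$\mathbb E\,\langle\hat\chi,\chi_{w_*}\rangle^2=O\Big(\frac1p+\frac{N^2}{pD}\Big).$$

*(ii) For any $m_*$, and even if the algorithm is given $V$, any predictor $\hat f$ that it outputs satisfies*

$$\mathbb E\|\hat f-f^*\|^2\ge1-\frac N{\sigma^2D}.$$

*The same bound holds with any single expert $f_c^*$ in place of $f^*$.*

The proof is in Appendix E. By (i), every algorithm with $o(\sqrt{pD})$ samples misroutes asymptotically half of the inputs. Theorem 5 is therefore optimal up to logarithms.

The zero predictor has expected error 1. At the sample size of Theorem 5 we have $N/D\le D^{-1/3+o(1)}$. By (ii), SGD recovers the routing at a point where no method can explain a non-vanishing fraction of the label variance.

## 5. Softmax Top-$K$ MoEs

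Routers also learn first with more experts. Let $\widetilde R$ be $R$ with its mean row subtracted, which does not change softmax routing. We measure the weakest alignment with a routing direction of the teacher:

$$\mathrm{al}(R)=\min_{|u|=1}\frac{|\widetilde RVu|}{\|\widetilde R\|_F}.$$

At initialisation, $\mathrm{al}(R_0)=O_P(p^{-1/2})$.

**Theorem 7 (Alignment in two steps)** *Let $2\le K<m$ and $m_*\le m$, with the softmax gate. Assume (1), Setting 3 and $B\ge p\sqrt D\log^{C_0}d$. Then*

$$\lim_{\delta\downarrow0}\ \liminf_{d\to\infty}\ \mathbb P\big(\mathrm{al}(R_2)\ge\delta\big)=1.$$

*If moreover $\Gamma\pi=0$, where $\pi_c=\mathbb P(c(x)=c)$, then $\|\widetilde R_2(I-VV^\top)\|_F/\|\widetilde R_2\|_F\to0$ in probability.*

The proof is in Appendix F. The condition $\Gamma\pi=0$ says that the teacher experts average to zero. In that case the router recovers the routing subspace asymptotically exactly. Since $p\sqrt D=O(D^{5/6})$, Theorem 6(ii) again rules out prediction at the smallest permitted batch size.

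## 6. Discussion

Dhir et al. (2026) identify saturation and symmetry as reasons for a router to stop learning. Theorem 5 exhibits another reason for routing decisions to stop changing early: they may already be correct. This happens while the gates are unsaturated and the loss has barely moved.

The ways of breaking symmetry are not interchangeable in this regime. Throughout the warm-up, the input-dependent part of the logits is $o(1)$, by the displacement bound (6). A soft gate therefore stays uniform, and a fixed bias with distinct entries sends every input to the same experts. Bias-free Top-$K$ routing responds to the direction of the router, whatever its size.

The theorems cover only the warm-up. They do not show that the routing persists at large learning rates, or that the loss then converges. Recovery of the partition at the optimal threshold is proved for two experts. For more experts we obtain alignment with the routing subspace, using a factor $\sqrt p$ more data. We also assume that the activation matches the degree of the teacher and, when $p<d$, that the coordinates read by the router contain the teacher's routing directions.

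## Appendix Roadmap: From SGD to the Partition

- **Appendix A** discusses earlier work.
- **Appendix B** expresses the router update through pairs of samples, uniformly in the width.
- **Appendix C** shows that this expression concentrates, proving Proposition 4.
- **Appendices D, E and F** prove Theorems 5, 6 and 7.

## Appendix A. Full Related Work

Dhir et al. (2026) observed that Top-$K$ selection at initialisation is decided by finite-width fluctuations. Proposition 4(ii) is a quantitative form of their observation. Jiang et al. (2026) and Vankadara et al. (2026) derive mean-field descriptions and scaling rules for MoEs. These works concern stability and hyperparameter transfer, rather than the sample size needed to find a partition.

Makkuva et al. (2020) use separate losses to recover the experts and then the gate. Chen et al. (2022) analyse an expert exploration stage followed by router learning. Kawata et al. (2025) train the router after a phase in which the experts weakly recover their targets. Liao and Kyrillidis (2025) study joint population gradient flow, in which router alignment is driven by expert alignment. Rastegar (2026) computes a symmetry-breaking effect for two experts that already have a contrast. At our sample sizes, Theorem 6(ii) excludes any argument that first recovers the experts, even weakly.

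In statistics, it is known that quadratic functionals of a $D$-dimensional regression vector can be estimated from about $\sqrt D$ samples (Dicker, 2014; Kong and Valiant, 2018). Related ideas allow clustering without accurate estimates of the centres (Kong et al., 2020; Ndaoud, 2022). The closest algorithmic analogue is the subsampled power iteration of Feldman et al. (2015), which attains a geometric-mean threshold in bipartite block models. Those estimators are designed for their tasks. Here ordinary backpropagation computes the statistic on pairs of samples, and the Top-$K$ mask supplies the normalisation.

Small weights are also known to align before the loss moves (Maennel et al., 2018; Atanasov et al., 2022). Our proof uses the tangent kernel of Jacot et al. (2018) for the experts, but the routing itself is never linearised.

## Appendix B. The Router Update at Large Width

Let $\phi_i$ be the coefficients of $\phi$ in the orthonormal Hermite basis, so that $\sum_i i\phi_i^2<\infty$. With $\rho=x\cdot x'/d$, define

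$$\Theta(x,x')=\sum_{i\ge j}\phi_i^2\big(1+(d+1)i\big)\rho^i.$$

Write $\widehat{\mathbb E}_t$ for the average over batch $t$. Write $s^{(t)}$ and $J^{(t)}$ for the mask and zero-logit Jacobian of the actual network at step $t$. Put $\gamma=1/2$ for the sigmoid and $\gamma=1/K$ for the softmax.

The notation $O^*(\cdot)$ hides a power of $d$. Its exponent may depend on $a$, but not on $C_0$, $n$ or the schedule.

**Lemma 8** *Fix training data with all $|y|\le d$, and let $M_t=\mathbf W_t^2\mathbf W_t^1\Pi$. The following hold with probability $1-O(1/d)$ over the initialisation. First, $M_0=O^*(n^{-1/2})$ and $M_1-M_0=O^*(\eta_0n^{-1/2})$. Second, for $1\le t<T$, row $k$ of $M_{t+1}-M_t$ equals*

$$\Big(1+\frac1d\Big)\gamma\,\eta_t\sum_{s<t}\eta_s\sum_l\widehat{\mathbb E}_t\widehat{\mathbb E}_s\Big[yy'\,\bar x\,J^{(t)}_{kl}(x)\,s_l^{(s)}(x')\,\Theta(x,x')\Big]+O^*(\eta_t\tau_t^{5/4}),\tag{4}$$

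*where $(x,y)$ ranges over batch $t$ and $(x',y')$ over batch $s$.*

**Proof** Put $U=n^{-1/2}\mathbf W^1$, $A=n^{1/2}\mathbf W^2$, $W_k=\mathbf W^{3,k}$ and $v=n^{1/2}(\mathbf W^4)^\top$. The training algorithm is Euclidean SGD with rate $\eta_t$ on $\theta=(U,A,W_1,\dots,W_m,v)$. The logits are $AU\bar x$, and $f=\sum_k\mathrm G_kF_k$, where

$$F_k=n^{-1/2}v^\top\phi(z_k),\qquad z_k=\sqrt n\,W_kUx.$$

With $\delta_k=v\odot\phi'(z_k)$ and $b_k=W_k^\top\delta_k$, the non-zero blocks of $\nabla F_k$ are

$$\nabla_vF_k=n^{-1/2}\phi(z_k),\qquad\nabla_{W_k}F_k=\delta_k(Ux)^\top,\qquad\nabla_UF_k=b_kx^\top.$$

In this proof, $\|z\|_q=(n^{-1}\sum_i|z_i|^q)^{1/q}$, and $x,x'$ range over the training inputs.

**Initialisation:** At $\theta_0$, the operator norms of all parameter blocks are $O^*(1)$. So are $\|\sqrt n\,v\|_8$ and $\|\phi(z_k)\|_8$. Up to errors $O^*(n^{-1/2})$,

$$AA^\top=I,\quad U^\top U=I/d,\quad AU=0,\quad F_k(x)=0,\quad\langle\nabla F_k(x),\nabla F_l(x')\rangle=\mathbf 1_{k=l}\,\Theta(x,x').$$

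These statements follow from moment bounds, Markov's inequality and a union bound over at most $d^{2a}$ pairs. We spell out the last one.

Given $U$, the rows of the matrices $\sqrt nW_kU$ are independent copies of $(U^\top U)^{1/2}\xi$, with $\xi$ standard Gaussian. Since $\phi$ and $\phi'$ are Lipschitz, replacing $(U^\top U)^{1/2}$ by $d^{-1/2}I$ costs $O^*(n^{-1/2})$. Within one expert, the coordinate averages of $\phi\phi$ and $\phi'\phi'$ therefore concentrate at $\sum_i\phi_i^2\rho^i$ and $\sum_ii\phi_i^2\rho^{i-1}$. Between two experts, the average of $\phi\phi$ concentrates at $\phi_0^2=0$.

The products $\delta_k(x)\cdot\delta_k(x')$ and $b_k(x)\cdot b_l(x')$ are quadratic forms in the independent vector $v\sim\mathcal N(0,I/n)$. They have conditional variance $O^*(1/n)$. The conditional mean of the first is the average of $\phi'\phi'$. That of the second has the extra weights $(W_kW_l^\top)_{ii}$, which equal $\mathbf 1_{k=l}$ up to a root-mean-square error $O(n^{-1/2})$. Adding the three blocks gives $\Theta$.

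**Regularity:** Suppose that $\theta$ and $\theta'$ lie within distance 1 of $\theta_0$, and that $\|\sqrt n\,v'\|_8=O^*(1)$. Then

$$|\nabla F_k(\theta)-\nabla F_k(\theta')|=O^*\big(|\theta-\theta'|^{3/4}\big).\tag{5}$$

Indeed, the only term that is not plainly Lipschitz is $v'\odot\Delta$, where $\Delta=\phi'(z_k)-\phi'(z_k')$. By Hölder's inequality, its Euclidean norm is at most

$$\|\sqrt n\,v'\|_8\|\Delta\|_{8/3}\le\|\sqrt n\,v'\|_8\|\Delta\|_\infty^{1/4}\|\Delta\|_2^{3/4}.$$

Here $\|\Delta\|_\infty=O(1)$ and $\|\Delta\|_2=O^*(|\theta-\theta'|)$.

**Expert updates:** Within distance 1 of $\theta_0$, the loss gradient is $O^*(1)$ for every mask. For large $C_0$, induction gives

$$|\theta_t-\theta_0|=O^*(\tau_t).\tag{6}$$

Thus the logits and the $F_k$ are $O^*(\tau_t+n^{-1/2})$. Define

$$\bar\theta_t=\theta_0+\gamma\sum_{s<t}\eta_s\sum_l\widehat{\mathbb E}_s\big[y\,s_l^{(s)}\nabla F_l(\theta_0)\big].$$

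By (5) and (6), the increments of $\theta$ and $\bar\theta$ at step $s$ differ by $O^*(\eta_s(\tau_s^{3/4}+n^{-1/2}))$. For $t\ge1$ we have $n^{-1/2}\le\tau_t^{5/2}$. Summing the increments, and then using (5) to expand $F_l$, gives

$$|\theta_t-\bar\theta_t|=O^*(\tau_t^{7/4}),\qquad F_l(\theta_t;x)=\gamma\sum_{s<t}\eta_s\widehat{\mathbb E}_s\big[y's_l^{(s)}(x')\Theta(x,x')\big]+O^*(\tau_t^{7/4}).\tag{7}$$

**Router updates:** Let $\zeta_k=\sum_lF_l\,\partial\mathrm G_l/\partial h^2_k$, which is $O^*(\tau_t+n^{-1/2})$. The updates at step $t$ are

$$\Delta A=\eta_t\widehat{\mathbb E}_t\big[(y-f)\,\zeta\,(U\bar x)^\top\big],\qquad\Delta U=\eta_t\widehat{\mathbb E}_t\Big[(y-f)\Big(A^\top\zeta\,\bar x^\top+\sum_l\mathrm G_lb_lx^\top\Big)\Big].$$

We must show that the last term, which comes from the experts, has a negligible effect on the logits.

There are at most $2^{mBT}$ ways to assign masks to the training samples. For each fixed assignment, $b_l(\bar\theta_t;x)$ is independent of $A_0$. A Gaussian tail bound and a union bound give $A_0b_l(\bar\theta_t;x)=O^*(n^{-1/2})$ for all assignments at once, including the actual one.

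The $v$-component of $\bar\theta_t$ satisfies the hypothesis of (5). Hence (7) gives $|b_l(\theta_t)-b_l(\bar\theta_t)|=O^*(\tau_t^{21/16})$. Also $A_t-A_0=O^*(\tau_t^2)$. Therefore

$$A_tb_l(\theta_t)=O^*(\tau_t^{5/4}+n^{-1/2}).$$

Now expand $\Delta(AU)=\Delta A\,U+A\,\Delta U+\Delta A\,\Delta U$. For $t=0$, every term is $O^*(\eta_0n^{-1/2})$. For $t\ge1$, use $\eta_t\le2\tau_t$, $AA^\top=I+O^*(\tau_t)$ and $U^\top U=I/d+O^*(\tau_t)$ to obtain

$$M_{t+1}-M_t=(1+1/d)\,\eta_t\,\widehat{\mathbb E}_t\big[y\,J^{(t)}F\,\bar x^\top\big]+O^*(\eta_t\tau_t^{5/4}).$$

Substituting (7) proves (4). ■

## Appendix C. Proof of Proposition 4

An event is *overwhelming* if its complement has probability smaller than every inverse power of $d$. We write $X\lesssim Y$ if $|X|\le Y\log^{O(1)}d$ on an overwhelming event, with an exponent independent of $C_0$.

We use three standard inequalities (Vershynin, 2018). For $u\ge1$, each holds with probability at least $1-2e^{-u}$. Here $g$ is a standard Gaussian vector and $M$ is a fixed operator.

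- **Gaussian concentration:** $\|Mg\|\le\|M\|_{\rm HS}+O(\sqrt u\,\|M\|_{\rm op})$.
- **Hanson–Wright:** $|g^\top Mg-\mathrm{tr}M|=O(\sqrt u\,\|M\|_{\rm HS}+u\|M\|_{\rm op})$.
- **Bernstein:** an average of $B$ i.i.d. variables, bounded by $b$ and with second moment at most $v^2$, is within $O(v\sqrt{u/B}+bu/B)$ of its mean.

### C.1. The expert kernel

Let $Q_i$ be the Gegenbauer polynomial of degree $i$, with $Q_i(1)=1$. We use the following facts (Dai and Xu, 2013).

- A kernel $k(\rho)$ acts on $\mathcal H_i$ with eigenvalue $\mathbb E[k(\rho)Q_i(\rho)]$.
- $\mathbb EQ_i(\rho)^2=1/\dim\mathcal H_i$. This dimension increases with $i$, and has order $d^i$ for fixed $i$.
- $\sum_iY_i(x)Y_i(x')=DQ_j(\rho)$.
- $\mathbb E[\rho^jQ_j(\rho)]=j!/(d(d+2)\cdots(d+2j-2))$.

Also, $\sqrt d\,\rho$ is uniformly sub-Gaussian. By hypercontractivity, $\|Y\|_{L^4}=O(\|Y\|_{L^2})$ for $Y\in\mathcal H_j$ (Beckner, 1992).

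Let $\mu$ be the eigenvalue of $\Theta$ on $\mathcal H_j$. Every power of $\rho$ is a positive semidefinite kernel, so $\mu=\Omega(d^{1-j})$. Put $\kappa=\Theta/\mu$, and use the same symbol for its integral operator.

**Lemma 9** *We have $|\kappa|=O(d^j|\rho|^j)$, $\|\kappa\|_{\rm HS}=O(\sqrt D)$ and $\|\kappa\|_{\rm op}=O(d^{\lfloor j/2\rfloor})$. On mean-zero functions, the operator norm is $O(d^{(j-1)/2})$. Moreover, for all $\psi,\psi'\in L^2$,*

$$\mathbb E\big[\psi(x)\psi'(x')\kappa(\rho)Q_j(\rho)\big]=\mathbb E\psi\,\mathbb E\psi'+O\big(\|\psi\|\|\psi'\|/d\big).\tag{8}$$

**Proof** The pointwise bound follows from the series for $\Theta$, and it implies the Hilbert–Schmidt bound. By Cauchy–Schwarz, the eigenvalue on $\mathcal H_i$ is $O(\sqrt{D/\dim\mathcal H_i})$. If $j$ is odd, the term $\rho^j$ has mean zero, which improves the bound for $i=0$ by a factor $d^{-1/2}$. This gives both operator bounds.

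For (8), we bound the eigenvalues $\mathbb E[\kappa Q_jQ_i]$ of the product kernel. For $i=0$ the eigenvalue is 1, by the definition of $\mu$. For $i\ge2$ it is at most $\|\kappa\|_{L^4}\|Q_j\|_{L^4}\|Q_i\|_{L^2}=O(1/d)$ in absolute value. For $i=1$, the term $\rho^j$ of $\kappa$ drops out by parity. The remaining terms are $O(d^j|\rho|^{j+1})$, so the same inequality again gives $O(1/d)$. ■

### C.2. Concentration over the teacher

The router depends on the teacher, so we need estimates that hold for all routers at once. Let $\mathcal T$ consist of the functions $\mathbf 1_S(\bar x)$ and $(u\cdot\bar x)\mathbf 1_S(\bar x)$. Here $|u|=1$, and $S$ is a Boolean combination of at most $m^2$ sets of the form $\{w\cdot\bar x>0\}$.

The functions $s_l^R$ and $(u\cdot\bar x)J_{kl}^R$ are bounded linear combinations of elements of $\mathcal T$. By discretising the unit vectors, we obtain an $L^2$-net of $\mathcal T$, of any prescribed inverse-polynomial mesh, with $\exp(O(p\log d))$ elements.

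Put $\Lambda^2=\min(p,\sqrt D/p)$.

**Lemma 10** *Uniformly in $\psi,\psi'\in\mathcal T$,*

$$\langle\psi f^*,\kappa(\psi'f^*)\rangle-\sum_{c,c'}\Gamma_{cc'}\mathbb E[\psi1_c]\,\mathbb E[\psi'1_{c'}]\lesssim p^{-1/2}d^{-1/6},\tag{9}$$

$$\|\kappa(\psi f^*)\|\lesssim\Lambda,\qquad\mathrm{Var}_x\,\kappa(\psi f^*)(x)\lesssim1.\tag{10}$$

*For each fixed $x$, we also have $\sup_{\psi\in\mathcal T}|\kappa(\psi f^*)(x)|\lesssim\sqrt p$.*

**Proof** Write $\psi f^*=T_\psi g$, where $g\in\mathbb R^{m_*D}$ is standard Gaussian and $T_\psi$ is linear. Hölder's inequality and hypercontractivity give $\|T_\psi\|_{\rm op}=O(D^{-1/2})$.

Since $\|f^*\|_\infty\lesssim\sqrt D$, every quantity in the lemma is Lipschitz in $\psi$ and $\psi'$ on $\mathcal T$, with a constant polynomial in $d$. It therefore suffices to work on a net, with deviation parameter $u=p\log^2d$.

For (9), let $M=T_\psi^*\kappa T_{\psi'}$. Lemma 9 gives $\|M\|_{\rm HS}=O(D^{-1/2})$ and $\|M\|_{\rm op}=O(d^{-\lceil j/2\rceil})$. The covariance of $f^*(x)$ and $f^*(x')$ is $\Gamma_{c(x)c(x')}Q_j(\rho)$. By (8), the trace of $M$ therefore equals the sum in (9), up to $O(1/d)$. Hanson–Wright bounds the total error, up to logarithms, by

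$$\sqrt{p/D}+p\,d^{-\lceil j/2\rceil}+1/d.$$

Under (1), this is $O(p^{-1/2}d^{-1/6})$.

Next, $\|\kappa T_\psi\|_{\rm HS}=O(1)$. The operator norm of $\kappa T_\psi$ is $O(d^{-1/2})$ for odd $j$ and $O(1)$ for even $j$. Gaussian concentration gives $\|\kappa(\psi f^*)\|\lesssim1$ in the first case and $\lesssim\sqrt p$ in the second. By (1), the relevant bound is $O(\Lambda)$ in each case. After projecting out constants, the operator norm is $O(d^{-1/2})$ for every $j$, which gives the variance bound.

Finally, for fixed $x$, the variable $\kappa(\psi f^*)(x)$ is a centred Gaussian with variance at most $\|T_\psi\|_{\rm op}^2\|\kappa(x,\cdot)\|^2=O(1)$. A union bound over the net completes the proof. ■

### C.3. Concentration over the batches

By Fubini's theorem and Markov's inequality, the following holds for an overwhelming set of teachers. A fresh sample satisfies $|y|\lesssim1$ and $\sup_\psi|\kappa(\psi f^*)(x)|\lesssim\sqrt p$, with overwhelming conditional probability.

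Whenever we apply Bernstein's inequality, we first truncate the summands to such pointwise events. The events do not depend on $\psi$. With overwhelming probability, truncation changes none of the samples. It changes expectations by less than any inverse power of $d$, because all second moments are polynomially bounded.

Put $\nu=\sqrt{pD}/B\le1$. Fix $s<t$ and experts $k,l$, and abbreviate $J=J^{(t)}_{kl}$. Define

$$\hat q(x)=\widehat{\mathbb E}_s\big[y's_l^{(s)}(x')\kappa(x,x')\big],\qquad q=\kappa\big(s_l^{(s)}f^*\big).$$

The double average in (4), divided by $\mu$, equals

$$\widehat{\mathbb E}_t[y\bar xJ\hat q]=\langle\bar xJf^*,q\rangle+\langle\bar xJf^*,\hat q-q\rangle+(\widehat{\mathbb E}_t-\mathbb E)[y\bar xJ\hat q].\tag{11}$$

**First term:** By (9), its sum over $l$ equals $\Phi_k(R_t,R_s)$, up to an error of norm $\lesssim p^{-1/2}d^{-1/6}$.

**Second term:** Here $J$ depends on batch $s$, so we take a supremum. By symmetry of $\kappa$, the component along a unit vector $u$ is

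$$(\widehat{\mathbb E}_s-\mathbb E)\big[y\,s_l^{(s)}\kappa(\psi f^*)\big],\qquad\psi=(u\cdot\bar x)J.$$

Condition on the teacher, the initialisation and the batches before $s$. This fixes $s^{(s)}$. Split $\kappa(\psi f^*)$ into its mean and its centred part.

By (10), the mean contributes $\lesssim\Lambda/\sqrt B$, simultaneously for all $\psi$. The centred part has second moment $\lesssim1$ and is pointwise $\lesssim\sqrt p$. Apply Bernstein's inequality on the net, with deviation parameter $p\log^2d$, and extend to $\mathcal T$ by the same Lipschitz argument as before. Since $p^3=O(D)$, the second term has norm

$$\lesssim\sqrt{p/B}+p^{3/2}/B=O\big(\sqrt{\nu/p}\big).$$

**Third term:** For fixed $x$, we have $\kappa(x,x')\lesssim\sqrt D$. Bernstein's inequality gives $\hat q(x)-q(x)\lesssim\sqrt{D/B}$. By Fubini and Markov again, for an overwhelming set of histories this bound holds at a fresh $x$ with overwhelming conditional probability.

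Condition on everything before batch $t$, and fix a unit vector $u$. We have $y(u\cdot\bar x)J\lesssim1$, $\|q\|\lesssim\Lambda$ and $q(x)\lesssim\sqrt p$. Apply Bernstein's inequality separately to $q$ and $\hat q-q$. The component of the third term along $u$ is

$$\lesssim\frac\Lambda{\sqrt B}+\frac{\sqrt p+\sqrt D}B=O\big(p^{-1/2}(\nu^{1/2}p^{-1/4}+\nu)\big).$$

We use this for each vector of an orthonormal basis of $\mathbb R^p$ that contains the columns of $V$.

### C.4. Completing the proof

Take $\lambda=(1+1/d)\gamma\mu$. For large $C_0$, the remainder in (4) contributes $O^*(\tau_t^{1/4})\le1/d$ to $E_t$. A union bound over $s,t,k,l$ now gives

$$\|E_tV\|\lesssim p^{-1/2}\big(\nu^{1/2}+d^{-1/6}\big),\qquad\|E_t\|\lesssim\nu+\nu^{1/2}p^{-1/4}+p^{-1/2}d^{-1/6}.$$

The two assumptions on $B$ read $\nu\le\log^{-C_0}d$ and $\nu\le p^{-1/2}\log^{-C_0}d$. Substituting them proves (i).

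For (ii), Lemma 8 gives $R_1=O^*(n^{-1/2})=O^*(\eta_0^{5/2})$, so $\|R_1\|\le\eta_0^2/d$. Given $U_0$, the rows of $M_0$ are independent centred Gaussians with covariance $\Pi U_0^\top U_0\Pi/n$. Hence $\sqrt{nd}\,M_0=Z+O^*(n^{-1/2})$ for a standard Gaussian matrix $Z$. Finally, $\sqrt{nd}\,(M_1-M_0)=O^*(\eta_0)$. Both errors are $O(1/d)$ for large $C_0$. ■

## Appendix D. Proof of Theorem 5

**The recursion:** Put $\varrho_\pm=(1\pm\Gamma_{12})/2$. Then $\varrho_+\ge0$, $\varrho_->0$ and $\varrho_++\varrho_-=1$. Let $w$ and $w'$ be the differences of the two rows of $R$ and $R'$, assumed non-zero. Almost everywhere,

$$\Gamma_{c(x)c(x')}=\varrho_++\varrho_-\chi_{w_*}(x)\chi_{w_*}(x'),$$

$$s_1^R(x)s_1^{R'}(x')-s_2^R(x)s_2^{R'}(x')=\tfrac12\big(\chi_w(x)+\chi_{w'}(x')\big).$$

Write $\hat w=w/|w|$ and $c_d=\mathbb E|x_1|\ge1/2$. Rotation invariance gives

$$\mathbb E\chi_w=0,\qquad \mathbb E[\bar x\chi_w]=c_d\hat w,\qquad \mathbb E[\chi_w\chi_{w_*}]=\tfrac2\pi\arcsin(\hat w\cdot w_*).$$

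Substituting in (2),

$$\Phi_1-\Phi_2=\frac{c_d}8\Big(\varrho_+\hat w+\varrho_-\frac2\pi\arcsin(\hat w'\cdot w_*)\,w_*\Big).$$

Let $w_t$ be $8/c_d$ times the difference of the rows of $R_t$. Put $\alpha_t=\hat w_t\cdot w_*$ and $\epsilon=32\varepsilon$. As long as the iterates are non-zero, (3) gives, for $t\ge1$,

$$w_{t+1}=w_t+\eta_t\tau_t\big(\varrho_+\hat w_t+\varrho_-H_tw_*+e_t\big),\qquad H_t=\frac1{\tau_t}\sum_{s<t}\eta_s\frac2\pi\arcsin\alpha_s,\tag{12}$$

where $|e_t|\le\epsilon$ and $|e_t\cdot w_*|\le\epsilon/\sqrt p$.

By Proposition 4(ii), with probability tending to one, $\alpha_0$ and $\alpha_1$ have the same sign and absolute value at least $\ell_0=\sqrt{\epsilon/p}$. Replacing $w_*$ by $-w_*$ if necessary, we take them to be positive. The rest of the proof is deterministic.

**One step:** Define

$$\beta_t=\varrho_-H_t+e_t\cdot w_*,\qquad\vartheta_t=\frac{\eta_t\tau_t}{|w_t|+(1+\varrho_+)\eta_t\tau_t}.$$

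By (12), $w_{t+1}$ is a positive multiple of $(1-\vartheta_t)\hat w_t+\vartheta_t(\beta_tw_*+e_t^\perp)$, where $e_t^\perp$ is the part of $e_t$ orthogonal to $w_*$. If $\alpha_t,\beta_t>0$, then $w_{t+1}\ne0$, and the triangle inequality gives

$$\alpha_{t+1}\ge\frac{(1-\vartheta_t)\alpha_t+\vartheta_t\beta_t}{1-\vartheta_t+\vartheta_t(\beta_t+\epsilon)}.\tag{13}$$

For a level $\ell\in[\ell_0,1/2]$, define the next level by $\ell'=2\ell$ if $\ell\le1/4$, and $\ell'=1-\sqrt\epsilon$ otherwise.

Suppose that $\alpha_t>0$ and $H_t\ge\ell/\pi$. Since $\epsilon/\sqrt p\le\sqrt\epsilon\,\ell$, we have $\beta_t\ge\varrho_-\ell/4$ for large $d$. Put $u=\min(\alpha_t,\ell')$. In both cases of the definition of $\ell'$, we have $\epsilon u\le\varrho_-\ell(1-u)/8$ for large $d$.

The right side of (13) increases with $\alpha_t$, and its denominator is at most 2. Hence

$$\alpha_{t+1}\ge u+\frac{\vartheta_t\big(\beta_t(1-u)-\epsilon u\big)}{1-\vartheta_t+\vartheta_t(\beta_t+\epsilon)}\ge u+\frac{\varrho_-}{16}\,\ell\,\vartheta_t(1-u).\tag{14}$$

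Taking $\ell=\ell_0$ and using $\arcsin\alpha\ge\alpha$, induction shows that $w_t\ne0$ and $\alpha_t\ge\ell_0$ for all $t\le T$.

**Elapsed time:** Equation (12) gives $|w_t|\le|w_1|+2\sum_{s<t}\eta_s\tau_s\le2\tau_t^2$. Since $\eta_t\le2\tau_t$,

$$\vartheta_t\ge\frac{\eta_t}{6\tau_t}\ge\frac16\log\frac{\tau_{t+1}}{\tau_t},\qquad\tau_{t+1}\le3\tau_t.\tag{15}$$

Suppose that $\alpha_s\ge\ell$ for all $s\ge t_0$. Once $\tau_t\ge2\tau_{t_0}$, these steps carry at least half of the weight in $H_t$. Then $H_t\ge\ell/\pi$, and (14) applies at every later step. In particular, once $\alpha_t$ reaches $\ell'$ in this period, it remains at least $\ell'$.

If $\ell\le1/4$, each step below $\ell'$ gains at least $\varrho_-\ell\vartheta_t/32$. By (15), the level $\ell'$ is reached before $\tau_t$ has grown by more than a constant factor, which depends only on $\varrho_-$.

If $\ell>1/4$, each step below $\ell'$ multiplies $1-\alpha_t$ by at most $1-\varrho_-\vartheta_t/64$. The level $1-\sqrt\epsilon$ is then reached before $\tau_t$ has grown by more than a factor $\epsilon^{-O(1)}$.

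Starting from $t_0=1$, there are at most $\log_2(1/\ell_0)$ doubling stages. Thus $\alpha_t\ge1-\sqrt\epsilon$ whenever $\tau_t/\eta_0\ge(p/\epsilon)^{O(1)}$. This threshold is at most $d^{C_1}$, with $C_1$ depending only on $\varrho_-$.

The misrouted fraction is $\arccos(\alpha_t)/\pi=O(\epsilon^{1/4})$, which is at most $1/\log d$ for large $d$. For the doubling schedule $\tau_t=(2^t-1)\eta_0$, which gives the last statement of the theorem. ■

## Appendix E. Proof of Theorem 6

**Routing:** Let $\mathbb P$ be the joint law of $w_*$ and the data. Let $\mathbb P_0$ have the same law for $w_*$ and the inputs, but independent $\mathcal N(0,1+\sigma^2)$ labels.

Under $\mathbb P$, given $w_*$ and the inputs, the labels are centred Gaussian with covariance $(1+\sigma^2)(I+M)$. The matrix $M$ has zero diagonal and satisfies

$$|M_{ii'}|\le|Q_j(x_i\cdot x_{i'}/d)|,\qquad I+M\succeq\frac{\sigma^2}{1+\sigma^2}I.$$

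On this range of eigenvalues, $z-\log(1+z)=O(z^2)$. Therefore

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\tfrac12\mathbb E\big[\mathrm{tr}M-\log\det(I+M)\big]=O\big(\mathbb E\|M\|_F^2\big)=O(N^2/D).$$

For fixed $\hat\chi$, the function $w\mapsto\langle\hat\chi,\chi_w\rangle$ is odd and 1-Lipschitz in geodesic distance. Under $\mathbb P_0$, the vector $w_*$ is independent of $\hat\chi$. Concentration on the sphere (Vershynin, 2018) gives an absolute constant $c_0>0$ such that

$$\mathbb E_0\exp\big(c_0p\,\langle\hat\chi,\chi_{w_*}\rangle^2\big)\le2.$$

The entropy inequality $\mathbb EX\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\mathbb E_0e^X$ proves (i).

**Prediction:** Given $V$, the inputs and a test point $x$, the value $f^*(x)$ and the labels are jointly Gaussian. The label covariance is at least $\sigma^2I$. The covariance of $f^*(x)$ with $y_i$ is at most $|Q_j(x\cdot x_i/d)|$ in absolute value. So the posterior variance of $f^*(x)$ is at least

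$$1-\sigma^{-2}\sum_{i=1}^NQ_j(x\cdot x_i/d)^2.$$

Its expectation is $1-N/(\sigma^2D)$. The same argument applies to each $f_c^*(x)$. ■

## Appendix F. Proof of Theorem 7

By Proposition 4,

$$R_2/(\eta_0\eta_1)=\Phi(R_1,R_0)+o_P(p^{-1/2}).$$

Since $\Phi$ is scale invariant, we may take $R_s=(Z+O(1/d))/\sqrt p$ for $s=0,1$. The masks and cells depend only on the direction of $\bar x$. We may therefore replace $\bar x$ in (2) by a standard Gaussian $\xi\in\mathbb R^p$. This changes $\Phi$ by a factor tending to one.

**Expansion of the masks:** Write $\xi_V=V^\top\xi$ and $\xi_\perp=\xi-V\xi_V$. Then $R_s\xi=R_sV\xi_V+R_s\xi_\perp$, and the two terms are independent given $R_s$. Up to errors $O_P(1/p)$, the matrix $R_sV$ and the covariance of $R_s\xi_\perp$ are

$$L=ZV/\sqrt p,\qquad\Sigma=Z(I-VV^\top)Z^\top/p=I+O_P(p^{-1/2}).$$

The matrices $L$ and $\Sigma$ are independent.

Under $\mathcal N(z,\Sigma)$, the probability of any Top-$K$ set has bounded first and second derivatives in $(z,\Sigma)$. This holds uniformly in $z$ and in $\Sigma$ near $I$, by differentiating the density.

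Let $q(z,\Sigma)\in\mathbb R^m$ be the vector of selection probabilities, and let $P=I-\mathbf 1\mathbf 1^\top/m$. Permutation symmetry and invariance under a common shift give $\partial_zq(0,I)=\gamma_1P$. Here $\gamma_1>0$, because a logit is positively correlated with the event that its expert is selected. At $(0,I)$ we also have $\mathbb EJ=\gamma_2P$. Taking the trace gives $\gamma_2=(K-1)/(K(m-1))>0$.

Let $X$ be the matrix with rows $X_c=\mathbb E[\xi_V1_c]$, and put $H_{lc}=\sum_{c'}\Gamma_{cc'}\mathbb E[s_l^{R_0}1_{c'}]$. Taylor's theorem gives

$$PH=Pq(0,\Sigma)\,\pi^\top\Gamma+\gamma_1PLX^\top\Gamma+O_P(1/p)=O_P(p^{-1/2}).$$

The rows of $J$ sum to zero, so

$$\Phi_k=\sum_{l,c}\mathbb E[\xi J_{kl}^{R_1}1_c]\,(PH)_{lc}=O_P(p^{-1/2}).\tag{16}$$

Also $\mathbb E[\xi_VJ^{R_1}_{kl}1_c]=\gamma_2P_{kl}X_c+O_P(p^{-1/2})$. Consequently,

$$\sqrt p\,\Phi V=\gamma_1\gamma_2\,PZV\,(X^\top\Gamma X)+\gamma_2\sqrt p\,Pq(0,\Sigma)\,\pi^\top\Gamma X+o_P(1).\tag{17}$$

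**Non-degeneracy:** For $u\ne0$, the numbers $\omega_c\cdot u$ are not all equal. Along every line in direction $u$, the derivative of $z\mapsto\max_c\omega_c\cdot z$ is therefore non-decreasing and non-constant. It follows that

$$\sum_c(\omega_c\cdot u)(X_c\cdot u)=\mathbb E\Big[(u\cdot\xi_V)\,\partial_u\max_c\omega_c\cdot\xi_V\Big]>0.$$

So $X$ has full column rank. Each column of $X$ sums to zero, and hence $X^\top\Gamma X$ is positive definite.

Identify the range of $P$ with $\mathbb R^{m-1}$. The first term of (17) is then a non-degenerate Gaussian matrix of size $(m-1)\times(m_*-1)$, whose law does not depend on $d$. The second term is tight and independent of the first. Every subsequential limit of (17) therefore has a density. Since $m\ge m_*$, it has full column rank almost surely.

The smallest singular value of $\sqrt p\,\Phi V$ is thus bounded away from zero in probability. Together with (16) and $P\Phi=\Phi$, this proves the first statement.

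**Exact subspace recovery:** Gaussian integration by parts and the derivative bounds above show that $\mathbb E[\xi_\perp J^{R_1}_{kl}\mid\xi_V]$ is a Lipschitz function of $R_1V\xi_V$, with constant $O_P(1)$. Hence

$$\mathbb E[\xi_\perp J^{R_1}_{kl}1_c]=\pi_cb_{kl}+O_P(p^{-1/2})$$

for vectors $b_{kl}$ that do not depend on $c$. If $\Gamma\pi=0$, then $H\pi=0$, and (16) gives $\Phi(I-VV^\top)=O_P(1/p)$. Since $\sqrt p\,\|\Phi\|_F$ is bounded away from zero in probability, the second statement follows. ■
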